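\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand\parag[1]{\smallskip\noindent\textbf{#1}}
\newcommand\MITL{\ensuremath{\mathsf{MITL}}}
\newcommand\MTL{\ensuremath{\mathsf{MTL}}}
\newcommand\LTL{\ensuremath{\mathsf{LTL}}}
\newcommand\RS{\ensuremath{\mathsf{RS}}}
\newcommand\IRS{\ensuremath{\mathsf{IRS}}}
\newcommand\BRRS{\ensuremath{\mathsf{BResRS}}}
\newcommand\EXP[1]{\ensuremath{\mathsf{#1EXPTIME}}}
\newcommand\U{\mathbin{\mathsf U}}
\newcommand\wU{\mathbin{\overline{\mathsf U}}}
\newcommand\F{\lozenge}
\newcommand\wF{\overline{\lozenge}}
\newcommand\wG{\overline{\square}}
\newcommand\X{{\bigcirc}}
\newcommand\f[1]{\mathit{#1}}
\newcommand\depth{\mathrm{dp}}
\newcommand\Plant{\mathcal P}
\newcommand\T{\mathcal T}
\newcommand\D{\mathcal D}
\newcommand\A{\mathcal A}
\newcommand\B{\mathcal B}
\newcommand\Nd{\mathcal N}
\newcommand\Us{\mathcal U}
\newcommand\tick{\checkmark}
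\renewcommand\phi{\varphi}

\title{The Third Exponential of MITL Synthesis:\\ Clocks versus Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Brihaye \textit{et al.} solve bounded-resources reactive synthesis (\BRRS) for
Metric Interval Temporal Logic (\MITL) in \EXP3. We determine how far this
bound can be improved, on finite timed words and with constants in binary. It
is \EXP3-hard even to distinguish the specifications that have a one-clock
controller from those that have no controller with finitely many clocks and
guards. Moreover, \BRRS{} is \EXP3-complete for every fixed granularity. One
exponential disappears if the answer may be a strategy that keeps the recent
events in a buffer: we give a \EXP2 algorithm that either rules out all
controllers of the given granularity or returns a winning strategy of this
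kind. It needs no bound on the rate of events, and we prove a matching lower
bound.
\end{abstract}

\section{Introduction}

A real-time program reacts to events whose dates it does not choose, and it has
to remember something about these dates. Think of a gateway that must
acknowledge each packet between one and two seconds after its arrival. It may
run a few timers, or it may keep a log of the last two seconds. In
\emph{reactive synthesis} (\RS), such a program is obtained as a winning
strategy of a \emph{controller} against an \emph{environment}. The legal moves
are given by a timed automaton, the \emph{plant}. The goal is given by a
specification, which for us is a formula of \MITL~\cite{AFH96}. We study how
the kind of memory granted to the controller affects the cost of finding it.

Without time, the matter is settled: \LTL{} synthesis is \EXP2-complete, and
finite memory is enough~\cite{PR89,Ros92}. In dense time, \RS{} is undecidable
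for timed automata~\cite{DM02}, for \MTL~\cite{BBC06}, and for \MITL{} on
infinite words~\cite{DGRR09}. Brihaye \textit{et al.}~\cite{BEGHMS16} examine,
for \MITL, a chain of problems
\[ \BRRS\ \subseteq\ \IRS\ \subseteq\ \RS . \]
Here \IRS{} asks for a controller with finitely many clocks and guards. In
\BRRS{} its \emph{granularity}, that is, its clocks and its constants, is part
of the input. They prove that \RS{} and \IRS{} are undecidable on finite words
too, and remain so if only the clocks or only the constants are prescribed. For
\BRRS{} they give an on-the-fly algorithm and a \EXP3 upper bound. We know of
no earlier lower bound beyond the \EXP2-hardness inherited from \LTL. Later
work on timed Church synthesis has moved the decidability border for
specifications given by automata~\cite{CLP20,LLPP26}, and does not address this
gap.

Someone who wants a correct program will often accept more resources than were
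asked for. So there are three ways in which one may hope to improve the bound.
($i$)~Is \BRRS{} easier than \EXP3, at least for small granularities?
($ii$)~Does it help if the algorithm may answer with a controller that has more
clocks or finer constants than requested?
($iii$)~Does it help if the algorithm may answer with any winning strategy?

We settle the three questions in the setting of the algorithm
of~\cite{BEGHMS16}: pointwise semantics and finite words, with constants
written in binary. The answer to ($i$) and ($ii$) is no. \emph{Every} problem
that lies between \BRRS{} and \IRS{} is \EXP3-hard, even without a plant
(Theorem~\ref{thm:lower}). The reason is that the environment can run a counter
with exponentially many bits which the formula reads, and which no finite set
of clocks can observe. The same construction gives formulas whose controllers
of any fixed granularity need triply exponentially many locations
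(Corollary~\ref{cor:size}). The answer to ($iii$) is yes. In doubly exponential
time, one can either rule out all controllers of the given granularity or build
a winning strategy that keeps the events of a bounded time window in a buffer
(Theorem~\ref{thm:upper}). This task is \EXP2-hard (Theorem~\ref{thm:two}).
Thus the third exponential is the price of demanding an answer with finitely
many clocks.

Several ingredients come from earlier work. Letting a player choose in secret
which tape cell is checked goes back to Reif~\cite{Rei84}. That a burst of
events exhausts the clocks of an automaton is the classical obstacle to
determinisation~\cite{AD94,MNP05}. We address exponentially many bits through
binary constants as in~\cite{AFH96}, and we test an exact distance by two
non-punctual constraints as in~\cite{BEGHMS16}. The work closest to our
algorithm is the doubly exponential translation of \MTL{} into deterministic
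timed automata by Ni\v{c}kovi\'c and Piterman~\cite{NP10}; see also
\cite{MNP07,HOW14}. From it we take the idea of evaluating subformulas with a
delay, leaving only a few bits to be guessed. That translation assumes
\emph{bounded variability}. Without this assumption there may be no
deterministic timed automaton, and the exact game is undecidable. We solve
instead a finite game that lies between the exact game and the
bounded-resources one.

\section{Synthesis problems and their relaxations}

A \emph{timed word} over a finite alphabet $\Sigma$ is a sequence of events
$\sigma=(\sigma_1,\tau_1)\cdots(\sigma_n,\tau_n)$ with $\sigma_i\in\Sigma$ and
real time stamps $0\le\tau_1\le\dots\le\tau_n$. Words are finite unless we say
otherwise. Our definitions follow~\cite{BEGHMS16}.

\parag{The logic.}
Formulas of \MITL{} are built from $\top$ and the letters by Boolean
connectives and the operators $\U_I$. Here $I$ is an interval of positive
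length with end points in $\mathbb N\cup\{\infty\}$, omitted when it is
$[0,\infty)$. The formula $\phi_1\U_I\phi_2$ holds at position $i$ if $\phi_2$
holds at some $j>i$ with $\tau_j-\tau_i\in I$, and $\phi_1$ holds strictly
between $i$ and $j$. A word satisfies a formula if its first position does. We
write $\F_I\phi=\top\U_I\phi$ and $\X_I\phi=\bot\U_I\phi$. The non-strict
operators are $\phi_1\wU\phi_2=\phi_2\vee(\phi_1\wedge(\phi_1\U\phi_2))$,
$\wF\phi=\phi\vee\F\phi$ and $\wG\phi=\neg\wF\neg\phi$. The nesting depth of
until operators in $\phi$ is $\depth(\phi)$.

\parag{Plants and controllers.}
A \emph{symbolic transition system} has a possibly infinite set of locations,
an initial location, and finitely many clocks, which start at $0$. Each
transition carries a letter, a guard and a set of clocks to reset. Guards are
conjunctions of comparisons of a clock with a rational constant, and only
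finitely many different guards occur. All our plants and controllers are
time-deterministic: in a \emph{configuration} (a location and a clock
valuation), each letter enables at most one transition. A \emph{timed action}
$(t,a)$ is \emph{enabled} if $a$ can be read after waiting $t$ time units.

A \emph{controller} $\T$ is any such system. It is \emph{finite} if it has
finitely many locations. For a granularity $\mu=(X,m,K)$, it is
\emph{$\mu$-granular} if its clocks are in $X$ and its constants are among
$0,\frac1m,\dots,\frac Km$. The smallest granularity with a clock is
$\mu_0=(\{z\},1,0)$. A \emph{plant} $\Plant$ is such a system with finitely
many locations, some of them accepting, in which some timed action is always
enabled. The \emph{trivial} plant has no clock and accepts every
word.\footnote{The appendix of~\cite{BEGHMS16} lets the controller read the
clocks of the plant. Our proofs apply with or without this convention.}

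\parag{The game.}
The alphabet is split into controllable letters $\Sigma_C$ and environment
letters $\Sigma_E$. After each word, the controller's side puts forward a set
$\Pi$ of controllable timed actions enabled in $\Plant$, its \emph{proposals}.
The empty word is an \emph{outcome}. An outcome extended by a timed action
$(t,a)$ enabled in $\Plant$ is again an outcome in each of these cases:
\begin{itemize}
\item $(t,a)\in\Pi$;
\item $a\in\Sigma_E$, and $t\le t'$ for some $(t',b)\in\Pi$;
\item $a\in\Sigma_E$ and $\Pi=\emptyset$.
\end{itemize}
A \emph{strategy} chooses at most one proposal, as an arbitrary function of the
past. It may abstain only if some environment action is enabled. A controller
$\T$ proposes all controllable timed actions enabled in both $\T$ and $\Plant$.
If $\T$ has no run on an outcome, or if it proposes nothing while no
environment action is enabled, then $\T$ \emph{gives up}: every continuation
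accepted by $\Plant$ is an outcome.

A word is \emph{bad} if it is non-empty, is accepted by $\Plant$ and violates
the specification $\phi$. A strategy or controller is \emph{winning} if none of
its outcomes is bad.

\begin{example}\label{ex:prompt}
Let $\Sigma_E=\{a\}$, $\Sigma_C=\{b\}$ and
$\phi=\wG(a\Rightarrow\neg\X_{>0}\top)$, with the trivial plant. The only way
to keep time from passing after an $a$ is to propose $b$ with delay $0$ and
with no other delay. A $\mu_0$-granular controller does so by resetting $z$ on
each $a$ and guarding $b$ by $z=0$.
\end{example}

\parag{Intermediate problems.}
An \emph{instance} is a triple $(\phi,\Plant,\mu)$, with all numbers in binary.
It belongs to \BRRS{} if some $\mu$-granular controller is winning, to \IRS{}
if some controller is winning, and to \RS{} if some strategy is winning. We use
the following result of~\cite{BEGHMS16}, which rests on~\cite{DM02}: \BRRS{} is
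in \EXP3.

A set $Z$ of instances \emph{lies between} \BRRS{} and \IRS{} if
$\BRRS\subseteq Z\subseteq\IRS$, and likewise for \RS. An algorithm as in
question~($ii$) decides a problem between \BRRS{} and \IRS, namely the set of
instances on which it returns a controller. An algorithm as in
question~($iii$) decides a problem between \BRRS{} and \RS. Hardness always
refers to polynomial-time many-one reductions.

\section{Every problem between \BRRS{} and \IRS{} is \EXP3-hard}
\label{sec:lower}

We reduce from a tiling game of doubly exponential width. The controller lays
the tiles, the formula checks one column, and the environment chooses which
one. The difficulty is to keep this choice secret during a play of unbounded
length, from a controller that is not known when the formula is written.

\parag{Tiling games.}
A \emph{tiling system} $\D=(D,d_{-1},H,B,V)$ consists of a finite set $D$ of
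tiles, a tile $d_{-1}$, and sets $H\subseteq D\times\{0,1\}\times D$,
$B\subseteq D$ and $V\subseteq D\times D$. In round $i=0,1,\dots$ of the game
of width $W$, Adam chooses a bit $e_i$ and Eve answers with a tile $d_i$. Eve
wins if, in every round,
\begin{itemize}
\item[\textsf{T1}] $(d_{i-1},e_i,d_i)\in H$;
\item[\textsf{T2}] $d_i\in B$ if and only if $W$ divides $i$;
\item[\textsf{T3}] $(d_{i-W},d_i)\in V$ if $i\ge W$.
\end{itemize}
This is a variant of the games of~\cite{Chl86}. The next fact is routine (see
Appendix~\ref{app:tiling}).

\begin{proposition}\label{prop:tiling}
Given $\D$ and $n\ge1$ in unary, deciding whether Eve has a winning strategy is
\EXP3-hard for $W=2^{2^n}$, and \EXP2-hard for $W=2^n$.
\end{proposition}

\parag{Encoding the game.}
Fix $\D$ and $N\ge1$, and let $W=2^N$. We take $\Sigma_C=D$ and
$\Sigma_E=\{\f{Ask}_0,\f{Ask}_1,\f{Sep},\f{End},a,b\}$, and abbreviate
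\[
\f{tile}=\textstyle\bigvee D,\quad \f{ask}=\f{Ask}_0\vee\f{Ask}_1,\quad
\f{head}=\f{ask}\vee\f{End},\quad \f{sep}=\f{head}\vee\f{Sep}.
\]
Events satisfying $\f{ask}$ are \emph{queries}, and events satisfying $\f{sep}$
are \emph{separators}. For $k\ge1$, the formula
$\f{first}_k(\theta)=(\neg\theta\U_{\le k}\theta)\wedge
(\neg\theta\U_{\ge k}\theta)$
says that the next occurrence of $\theta$ comes exactly $k$ time units later.

The controller may play only just after a query. As in
Example~\ref{ex:prompt}, it must then do so at once:
\[
\psi_1=\neg\f{tile}\wedge\wG(\X\f{tile}\Rightarrow\f{ask}),\qquad
\psi_2=\wG(\f{ask}\Rightarrow\neg\X_{>0}\top).
\]
The tiles will be checked only on words of the following shape:
\begin{align*}
\phi_1&=\f{ask}\wedge\F\f{End}\wedge\wG(\f{End}\Rightarrow\neg\F\f{sep})
        \wedge\wG(\f{ask}\Rightarrow\X\f{tile}),\\
\phi_2&=\wG\big(\f{sep}\wedge\neg\f{End}\Rightarrow\f{first}_2(\f{sep})\big)
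        \wedge\wG\big(\f{ask}\Rightarrow\f{first}_{2N}(\f{head})\big).
\end{align*}
In a model of $\phi_1\wedge\phi_2$, the separators occur at times $\tau_1+2s$
for $0\le s\le\ell N$, where $\ell\ge1$. They delimit $\ell N$ \emph{slots},
which we group into \emph{blocks} $0,\dots,\ell-1$ of $N$ slots each. Block $i$
starts with a query $\f{Ask}_{e_i}$ followed by a tile $d_i$. Its other slots
start with $\f{Sep}$. The last separator is $\f{End}$.

The \emph{bit} of a slot is, by definition, the truth value at its separator of
\[ \f{bit}=\F_{(0,1)}\big(a\wedge\f{first}_1(b)\big). \]
The bits of block $i$, most significant first, spell a number $v_i<W$. The
formula $\f{carry}=(\f{Sep}\Rightarrow\f{bit})\U\f{head}$ holds at the start of
a slot exactly when all later bits of its block are $1$. Hence
\[
\phi_3=\wG\Big(\f{sep}\wedge\F\f{ask}\Rightarrow
 \big(\F_{(2N-1,2N+1)}(\f{sep}\wedge\f{bit})\Leftrightarrow
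 (\f{bit}\Leftrightarrow\neg\f{carry})\big)\Big)
\]
says that $v_{i+1}\equiv v_i+1\pmod W$ for all $i<\ell-1$. The value $v_0$ is
left free. Let $\Phi=\phi_1\wedge\phi_2\wedge\phi_3$.

Call block $i$ \emph{marked} if $v_i=W-1$, that is, if
$\f{mark}=\f{ask}\wedge\f{bit}\wedge\f{carry}$ holds at its query. In a model
of $\Phi$, the marked blocks are those of one residue class modulo $W$. The
rules of the game become
\begin{align*}
\psi_3&=\bigwedge_{(d_{-1},e,d)\notin H}\neg(\f{Ask}_e\wedge\X d)\\
&\qquad\wedge\bigwedge_{(d,e,d')\notin H}
 \wG\neg\big(\f{ask}\wedge\X d\wedge
 (\neg\f{ask}\U(\f{Ask}_e\wedge\X d'))\big),\\
\psi_4&=\f{mark}\Rightarrow\wG\big(\f{ask}\Rightarrow
 (\f{mark}\Leftrightarrow\X\textstyle\bigvee B)\big),\\
\psi_5&=\bigwedge_{(d,d')\notin V}
 \wG\neg\big(\f{mark}\wedge\X d\wedge
 (\neg\f{mark}\U(\f{mark}\wedge\X d'))\big).
\end{align*}
On a model of $\Phi$, the formula $\psi_3$ expresses \textsf{T1} for all rounds
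$i<\ell$. The formula $\psi_4$ expresses \textsf{T2} for these rounds provided
that block $0$ is marked. The formula $\psi_5$ expresses \textsf{T3} for the
rounds whose block is marked. Our specification is
\[
\Omega=\psi_1\wedge\psi_2\wedge(\Phi\Rightarrow\psi_3\wedge\psi_4\wedge\psi_5).
\]
It can be written in time polynomial in $|D|$ and $\log N$.

\parag{Hiding a bit.}
Let $\T$ be a winning controller for $\Omega$ and the trivial plant. It never
gives up, since some continuation would then violate $\psi_1$. Moreover:
\begin{itemize}
\item[\textsf{F1}] After an outcome that does not end with a query, $\T$
proposes nothing, by $\psi_1$. So every environment action, with any delay,
yields an outcome.
\item[\textsf{F2}] After an outcome that ends with a query, $\T$ proposes some
tile with delay $0$. Otherwise an event with a positive delay could follow,
against $\psi_2$.
\end{itemize}
Let $\T$ have $k$ clocks, and let its constants be multiples of $1/m$.

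\begin{lemma}\label{lem:hide}
Let $\kappa$ be the configuration of $\T$ after an outcome that does not end
with a query, and count time from that moment. There are two timings
$u_0(\kappa)$ and $u_1(\kappa)$ of the word $a^{k+1}b$ such that:
\begin{enumerate}
\item all the $a$'s occur in $(0,1)$, and $b$ occurs at the same time, in
$(1,2)$, in both;
\item some $a$ is exactly one time unit before $b$ in $u_1(\kappa)$, and none
is in $u_0(\kappa)$;
\item both lead $\T$ from $\kappa$ to the same configuration.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be the valuation of $\kappa$. Choose $0<\delta<1/m$ such that no
interval $(\nu(x),\nu(x)+\delta]$ contains a multiple of $1/m$. Suppose that
the $a$'s are played at times $0<t_1<\dots<t_{k+1}<\delta$. By \textsf{F1},
$\T$ has a run on them. At the $i$-th $a$, a clock $x$ lies in $(0,\delta)$ if
an earlier $a$ has reset it, and in $(\nu(x),\nu(x)+\delta)$ otherwise. Neither
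interval contains a constant of $\T$. By induction on $i$, the transitions
taken do not depend on the choice of the $t_i$.

For each clock, consider the last of these transitions that resets it, if there
is one. This accounts for at most $k$ of the $k+1$ indices. Let $j$ be the
least remaining index, and let $\varepsilon=\delta/(k+2)$. In $u_1(\kappa)$, we
take $t_i=i\varepsilon$ and play $b$ at time $1+j\varepsilon$. In
$u_0(\kappa)$, we only move $t_j$ to $(j-\frac12)\varepsilon$. The first two
properties are clear. No clock was last reset by the $j$-th $a$, so the
location and the valuation at time $1+j\varepsilon$ are the same in both cases.
The third property follows.\qed
\end{proof}

The two configurations are equal, and not merely equivalent. The lemma can
therefore be applied any number of times without leaking information.

\begin{proposition}\label{prop:reduction}
Consider $\Omega$ and the trivial plant. If Eve wins the game of width $W$,
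then some finite $\mu_0$-granular controller is winning. If any controller is
winning, then Eve wins.
\end{proposition}

\begin{proof}
Suppose that Eve wins. Her game is a safety game on a finite graph, so she has
a winning strategy with finite memory. The controller stores this memory,
accepts every environment letter at any time, and resets $z$ at each event. If
the last letter is $\f{Ask}_e$, it proposes Eve's answer to $e$ under the guard
$z=0$. Otherwise it proposes nothing. The memory is updated only when a tile is
played. Every non-empty outcome satisfies $\psi_1$ and $\psi_2$. In an outcome
that satisfies $\Phi$, every query has been answered. So
$e_0d_0\cdots e_{\ell-1}d_{\ell-1}$ follows Eve's strategy, and $\psi_3$,
$\psi_4$ and $\psi_5$ hold.

Conversely, let $\T$ be winning, and fix an order on $D$. Given
$\bar e=e_0\cdots e_{\ell-1}$ and
$\beta=\beta_0\cdots\beta_{\ell N-1}\in\{0,1\}^{\ell N}$, we build a word
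$\sigma(\bar e,\beta)$. Slot $s$ starts at time $2s$. If $s=iN$, it starts with
$\f{Ask}_{e_i}$, followed by the least tile that $\T$ proposes with delay $0$.
Otherwise it starts with $\f{Sep}$. It continues with $u_{\beta_s}(\kappa)$,
where $\kappa$ is the current configuration. Finally $\f{End}$ occurs at time
$2\ell N$. By \textsf{F1} and \textsf{F2}, this word is an outcome. It
satisfies $\phi_1\wedge\phi_2$, and the bit of slot $s$ is $\beta_s$.

By Lemma~\ref{lem:hide} and induction on $s$, the configuration at the start of
slot $s$ does not depend on $\beta$. The tile $d_i$ thus depends only on
$e_0,\dots,e_i$, which defines a strategy for Eve. To check round $i$, take
$\ell=i+1$ and let $\beta$ spell $v,v+1,\dots,v+i$ modulo $W$. For every $v$,
the word $\sigma(\bar e,\beta)$ satisfies $\Phi$, hence
$\psi_3\wedge\psi_4\wedge\psi_5$. Choosing $v$ so that block $0$ is marked
gives \textsf{T1} and \textsf{T2}. Choosing $v$ so that block $i$ is marked
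gives \textsf{T3} for the same tiles.\qed
\end{proof}

Now take $N=2^n$. The instance made of $\Omega$, the trivial plant and $\mu_0$
is in \BRRS{} if Eve wins, and outside \IRS{} if she does not. With
Proposition~\ref{prop:tiling}, we obtain:

\begin{theorem}\label{thm:lower}
Every problem between \BRRS{} and \IRS{} is \EXP3-hard, already on instances
with the trivial plant and granularity $\mu_0$.
\end{theorem}

\begin{corollary}\label{cor:complete}
\BRRS{} is \EXP3-complete, and remains so for every fixed granularity. If this
granularity has a clock, the trivial plant suffices.
\end{corollary}

\begin{proof}
Membership was recalled above. Every granularity with a clock allows the
controller of Proposition~\ref{prop:reduction}. For a granularity without
clocks, move $z$ into the plant: it has one accepting location, resets $z$ at
every event, and allows tiles only when $z=0$. If Eve wins, the same controller
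without its guards is winning. Conversely, the product of a winning controller
with this plant is a winning controller for the trivial plant.\qed
\end{proof}

The construction also bounds the size of controllers (see
Appendix~\ref{app:size}). Let $r(\mu)$ be the number of clock
regions~\cite{AD94} of the granularity $\mu$.

\begin{corollary}\label{cor:size}
There are formulas $\Omega_n$ of size $O(n)$ with the following properties for
the trivial plant. Some finite $\mu_0$-granular controller is winning. For
every $\mu$, each winning $\mu$-granular controller has at least
$2^{2^{2^n}}/r(\mu)$ locations.
\end{corollary}

\begin{remark}
Negating $\Omega$ gives the same bounds for specifications of undesired
behaviours. Theorem~\ref{thm:lower} also holds on infinite words, if the
specification must hold on every infinite word whose finite prefixes are
outcomes, Zeno or not. Indeed, each outcome extends to such a word, and a
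violation of $\psi_1$ or $\psi_2$ persists. So \textsf{F1} and \textsf{F2}
still hold, and it suffices to prolong $\sigma(\bar e,\beta)$ by one $a$ per
time unit.
\end{remark}

\section{Doubly exponential synthesis with a buffer}\label{sec:upper}

The counter of Section~\ref{sec:lower} is no secret to a strategy that records
the recent events. We now show that such a record saves an exponential on every
instance. A \emph{buffer of span $\Delta$} holds what happened during the
$\Delta$ time units up to the latest event: the events, their exact time
stamps, the locations of the plant and the values of the clocks. The number of
events in it is not bounded.

\parag{Histories and traces.}
Fix an instance $(\phi,\Plant,\mu)$ with $\mu=(X,m,K)$. Let $C$ be the maximum
of $1$, $K/m$ and the constants of $\phi$ and $\Plant$. We rescale time by the
product of all denominators. All constants become integers of polynomial
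length, and $C$ becomes an integer $c\ge1$. Let $Y$ be the disjoint union of
$X$ and the clocks of $\Plant$. We use the regions of $Y$ for the maximal
constant $c$~\cite{AD94}, and write $r\preceq r'$ if $r'$ is $r$ or a time
successor of $r$. The guards of $\Plant$ and of all $\mu$-granular controllers
are unions of regions.

A \emph{history} is a timed word on which $\Plant$ has a run, where each event
is decorated with a set $R\subseteq X$ of clocks to reset. It determines the
values of all clocks in $Y$. To get its \emph{trace}, we replace each event by
an \emph{event letter} $(r,a,R)$, where $a$ is its letter and $r$ is the region
just before its resets. We also insert a symbol $\tick$ for each time unit that
has been completed. So a history whose last event lies in $[T,T+1)$ has a trace
$\gamma_0\tick\gamma_1\tick\cdots\tick\gamma_T$, where $\gamma_j$ describes the
events in $[j,j+1)$.

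\parag{An automaton for the bad traces.}
The method of~\cite{DM02,BEGHMS16} applies the subset construction to an
automaton for the bad symbolic behaviours, and this is where the third
exponential arises. We leave the non-determinism to the environment instead.
This is sound if the right choices can be made online, as with good-for-games
automata~\cite{HP06}. Here the choices may also depend on the time stamps,
which the automaton itself does not read.

\begin{proposition}\label{prop:nfa}
One can compute in doubly exponential time a complete non-deterministic finite
automaton $\Nd$ with the following properties.
\begin{enumerate}
\item Every accepted word that ends with an event letter is the trace of a bad
history.
\item One can assign to each history $h$ a run $\rho(h)$ of $\Nd$ on its trace,
which is accepting whenever $h$ is bad.
\item If $h'$ extends $h$ by one event, then $\rho(h')$ extends $\rho(h)$. The
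extension is computed from the last state of $\rho(h)$, the new event, and the
buffer of $h$ of span $(\depth(\phi)+2)c$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:nfa}, and combines two observations. First,
since intervals are not punctual, a time unit interacts with the rest of the
word through polynomially many time points. The effect of $\gamma_j$ under
\emph{all} of its timings can thus be summarised in exponentially many bits,
however long $\gamma_j$ is. The automaton keeps these summaries for the
exponentially many recent time units. Second, once the \emph{actual} timing is
known, the truth values of the subformulas in the older past depend on the
future through only one bit per subformula. So the older past is represented by
a set of exponentially many states, where the subset construction would keep
doubly exponentially many. Choosing this small set is the only non-determinism
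of $\Nd$.

\parag{The safety game.}
A vertex $(n,q,r)$ consists of a state of $\Nd$, a location of $\Plant$ and a
region. Play starts from the initial state, the initial location and the zero
region. A round has four steps.
\begin{enumerate}
\item The controller picks $(r^*,b)$ such that $r\preceq r^*$ and
$b\in\Sigma_C$ is enabled in $\Plant$ at $(q,r^*)$. It may instead abstain, if
some environment letter is enabled at $(q,r')$ for some $r'\succeq r$.
\item The environment picks a pair $(r',a)$. Either this is $(r^*,b)$, or
$a\in\Sigma_E$ is enabled at $(q,r')$ and $r\preceq r'\preceq r^*$. The bound
$r^*$ is dropped if the controller abstained.
\item The controller picks $R\subseteq X$.
\item The environment picks a state $n'$ that $\Nd$ reaches from $n$ on a word
of $\tick^*(r',a,R)$.
\end{enumerate}
The next vertex is $(n',q',r'')$. Here $q'$ is the target of the transition of
$\Plant$, and $r''$ is obtained from $r'$ by the resets of this transition and
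those of $R$. The controller loses as soon as $n'$ is accepting.

\begin{proposition}\label{prop:game}
If some $\mu$-granular controller is winning, then the controller wins the
safety game. If the controller wins the safety game, then there is a winning
strategy for $\phi$ and $\Plant$.
\end{proposition}

\begin{proof}
Let $\T$ be a winning $\mu$-granular controller. Its guards are unions of
regions, so it can be run on the pairs $(r',a)$ of step~2. In step~1, pick any
$(r^*,b)$ with $r\preceq r^*$ that is enabled in both $\T$ and $\Plant$, and
abstain if there is none. In step~3, pick the resets of $\T$. Once $\T$ gives
up, play arbitrarily.

Suppose that such a play reaches an accepting state. By
Proposition~\ref{prop:nfa}(1), the word read by $\Nd$ is the trace of a bad
history $h$. We show by induction that the prefixes of $h$ are outcomes of
$\T$, as long as $\T$ has not given up. Along $h$, the regions and the
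transitions of $\T$ and $\Plant$ are those of the play. An event $(r^*,b)$ is a
proposal of $\T$. If an environment event occurs in a region $r'\preceq r^*$,
then $\T$ proposes $b$ with a delay that is at least as long. If the controller
abstained, then $\T$ proposes nothing. Finally, if $\T$ gives up, the whole
word of $h$ is an outcome because $\Plant$ accepts it. So $\T$ has a bad
outcome, a contradiction.

For the second claim, fix a positional winning strategy in the safety game. In
the timed game, we maintain a history $h$ and the vertex $(n,q,r)$ formed by
the last state of $\rho(h)$, the current location and the current region. If
step~1 prescribes $(r^*,b)$, we propose $b$ with a delay that leads to $r^*$.
Otherwise we abstain. Any event that can follow is a legal move in step~2. We
decorate it with the set $R$ of step~3. By Proposition~\ref{prop:nfa}(3), the
extension of $\rho(h)$ is a legal move in step~4. So $\rho(h)$ is never
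accepting for a non-empty $h$. By Proposition~\ref{prop:nfa}(2), no outcome is
bad.\qed
\end{proof}

The safety game has doubly exponential size. Its moves in step~4 are found by
graph reachability, and it is solved in time polynomial in its size. Returning
to the original time scale, we obtain:

\begin{theorem}\label{thm:upper}
On finite words, there is an algorithm that, given $(\phi,\Plant,\mu)$, runs in
doubly exponential time and either correctly reports that no $\mu$-granular
controller is winning, or returns a winning strategy. This strategy uses doubly
exponentially many memory states, the clocks of $\mu$ and of $\Plant$, and a
buffer of span $(\depth(\phi)+2)C$. In particular, some problem between \BRRS{}
and \RS{} is in \EXP2.
\end{theorem}

\parag{Optimality.}
We have $\EXP2\ne\EXP3$ by the time hierarchy theorem. So, by
Theorem~\ref{thm:lower}, no algorithm with this running time and this guarantee
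can return controllers in place of strategies with a buffer. The running time
cannot be lowered to a smaller class either.

\begin{theorem}\label{thm:two}
Every problem between \BRRS{} and \RS{} is \EXP2-hard, already on instances
with the trivial plant and granularity $\mu_0$.
\end{theorem}

\begin{proof}
Take $N=n$ in Section~\ref{sec:lower}, so that $W=2^n$. Let
$\f{bit}_0=\f{bit}$, and let
$\f{bit}_k=\F_{(2k-1,2k+1)}(\f{sep}\wedge\f{bit})$ for $0<k<n$. In $\psi_5$
only, replace $\f{mark}$ by
\[
\f{ask}\wedge\bigwedge_{k<n}
\big(\f{bit}_k\Leftrightarrow
\wF(\f{ask}\wedge\neg\F\f{ask}\wedge\f{bit}_k)\big).
\]
The specification still has polynomial size. On models of $\Phi$, the new
$\psi_5$ expresses \textsf{T3} for the rounds congruent to $\ell-1$ modulo $W$.
If Eve wins, the controller of Proposition~\ref{prop:reduction} is still
winning.

Conversely, every winning strategy satisfies \textsf{F1} and \textsf{F2}. Let
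the environment spell the counter values $W-1,0,1,\dots$ as follows. For a
bit~$1$ it plays $a$ and $b$ at times $\frac12$ and $\frac32$ of the slot, and
for a bit~$0$ it plays neither. The answers to its queries define a strategy
for Eve. The environment may play $\f{End}$ after any block $i$, and block $0$
is marked. So \textsf{T1}, \textsf{T2} and \textsf{T3} hold in round $i$. We
conclude by Proposition~\ref{prop:tiling}.\qed
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:tiling}}\label{app:tiling}

By~\cite{CKS81}, \EXP3 is alternating doubly exponential space, and \EXP2 is
alternating exponential space. Take a language in the relevant class, and a
one-tape alternating machine $M$ for it, all of whose computations halt. For an
input $w$ and a suitable $n$ polynomial in $|w|$, the configurations of $M$ are
words of length $W$ over a fixed alphabet $\Gamma$, with the state written in
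the scanned cell. We may assume that each non-halting configuration has two
successors, numbered $0$ and $1$. We let an accepting configuration be both of
its own successors, and give none to a rejecting one. Then $M$ accepts $w$ if
and only if the existential player can make the computation infinite.

Consider letters $(e,g,x,y)\in\{0,1\}^2\times\Gamma^2$, where $g=1$ signals the
start of a \emph{row}. A deterministic finite automaton with $O(|w|)$ states
can check the following conditions on each row, and block on the first letter
of the next row if one of them fails.
\begin{itemize}
\item The $x$-track of the first row is the initial configuration, padded with
blanks.
\item The $y$-track is a successor of the $x$-track.
\item If the $x$-track is universal, the number of this successor is the bit
$e$ of the first letter of the row.
\end{itemize}
A tile is a letter together with the state reached after reading it, and
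$d_{-1}$ is any tile carrying the initial state. We put $(d,e,d')$ in $H$ if
the letter of $d'$ has first component $e$ and leads from the state of $d$ to
that of $d'$. The set $B$ consists of the tiles with $g=1$. We put $(d,d')$ in
$V$ if the $y$-component of $d$ is the $x$-component of $d'$.

Rule \textsf{T2} makes all rows have length $W$, and \textsf{T3} copies each
$y$-track to the next $x$-track. So the plays won by Eve spell exactly the
infinite computations, with Adam making the universal choices. Eve commits to a
configuration before she sees Adam's choice for it. Hence she wins if and only
if $M$ accepts $w$.\qed

\section{Proof of Corollary~\ref{cor:size}}\label{app:size}

Let the tiles be the triples $(g,x,y)\in\{0,1\}^3$. Let $H$ require that the
$x$-component of $d_i$ be $e_i$, and define $B$ and $V$ as in
Appendix~\ref{app:tiling}. Eve wins by repeating each bit of Adam $W$ rounds
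later, and she has no other way to win. A machine that computes a winning
strategy must therefore be in $2^W$ different states after the $2^W$ possible
choices of $e_0\cdots e_{W-1}$. Let $\Omega_n$ be the formula $\Omega$ for this
system and $N=2^n$. It has size $O(n)$, and Proposition~\ref{prop:reduction}
gives the first claim.

Let $\T$ be winning and $\mu$-granular, with $\mu=(X,m,K)$. It suffices to show
that the strategy extracted in Proposition~\ref{prop:reduction} needs to
remember only the location and the region of $\T$. The least tile proposed with
delay $0$ depends only on these. We may use $u_1$ in every slot. So let
$\kappa$ and $\kappa'$ be as in Lemma~\ref{lem:hide}, with the same location
and region, with valuations $\nu$ and $\nu'$, and with steps $\varepsilon$ and
$\varepsilon'$.

Modulo $1/m$, each reset time $-\nu(x)$ is either $0$ or larger than
$(k+1)\varepsilon$, and likewise for $\kappa'$. Hence there is an increasing
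bijection of $\mathbb R$ that commutes with translation by $1/m$, maps
$i\varepsilon$ to $i\varepsilon'$ for $0\le i\le k+1$, and maps $-\nu(x)$ to
$-\nu'(x)$ whenever $\nu(x)\le K/m$. It preserves all comparisons of time
differences with multiples of $1/m$. So $u_1(\kappa)$ and $u_1(\kappa')$ use
the same index $j$, take the same transitions, and lead to the same region at
time $2$. Thus $\T$ has at least $2^W$ pairs of a location and a region.\qed

\section{Proof of Proposition~\ref{prop:nfa}}\label{app:nfa}

Here `exponential' means $2^{s^{O(1)}}$ and `doubly exponential' means
$2^{2^{s^{O(1)}}}$, where $s$ is the size of the instance. Clock values above
$c$ are replaced by $\infty$, which affects neither guards nor regions. Let
$\chi_0=\bot\U\neg\phi$, and let $\Us$ be the set of until subformulas of
$\chi_0$, including $\chi_0$.

\parag{Cutting a history into time units.}
A \emph{segment} consists of an \emph{entry configuration} $(q,\nu)$, where
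$\nu$ is a valuation of $Y$, and a possibly empty sequence of decorated events
that $\Plant$ can read from there. Its time stamps, called \emph{offsets}, lie
in $[0,1)$. A segment has a trace, without $\tick$, and an \emph{exit
configuration} at offset $1$. Segment $j$ of a history is its part in
$[j,j+1)$. It is empty for all large $j$.

Fix a history and a formula $\chi=\chi_1\U_I\chi_2$ in $\Us$. An event is a
\emph{target} if $\chi_2$ holds at it and $\chi_1$ holds at all earlier events
of its segment. We define the following data, omitting $\chi$ from the notation
when it is clear.
\begin{itemize}
\item The bit $\f{all}_j$ says that $\chi_1$ holds at every event of
segment~$j$.
\item The set $\f{Out}_j$ consists of the least and the greatest offset of a
target in segment $j$. It is empty if there is no target.
\item A \emph{witness beyond $j$} is a target in a segment $j'>j$ such that
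$\f{all}_i$ holds for $j<i<j'$. The bit $\f{more}_j$ says that there is one.
\item The set $\f{In}_j$ consists of those $t\in[0,1)$ for which some witness
beyond $j$ has its time stamp in $j+t+I$.
\end{itemize}
Since $I$ has length at least $1$, each witness contributes an initial or a
final subinterval of $[0,1)$ to $\f{In}_j$. So $\f{In}_j$ is the union of an
initial and a final subinterval, either of which may be empty. We have
\begin{align}
\f{more}_j\iff{}&\f{Out}_{j+1}\ne\emptyset\ \vee\
 (\f{all}_{j+1}\wedge\f{more}_{j+1}),\label{eq:more}\\
t\in\f{In}_j\iff{}&\bigvee_{1\le k\le c}\ \bigvee_{o\in\f{Out}_{j+k}}
 \Big(k+o-t\in I\wedge\bigwedge_{j<i<j+k}\f{all}_i\Big)\notag\\
&\vee\ \Big(\sup I=\infty\wedge\f{more}_{j+c}\wedge
 \bigwedge_{j<i\le j+c}\f{all}_i\Big).\label{eq:in}
\end{align}
The first equivalence is immediate. For the second, an interval of length at
least $1$ that contains a target of some segment also contains the first or the
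last target of that segment; this is the usual benefit of
non-punctuality~\cite{AFH96}. A witness beyond $j+c$ is at distance more than
$c$ from $j+t$, and such a distance is in $I$ exactly when $I$ is unbounded.

Finally, the semantics of $\U_I$ gives the following rule.
\begin{itemize}
\item[\textsf{E}] The formula $\chi$ holds at an event of segment $j$ with
offset $t$ if and only if one of the following is true. Either a later event of
the same segment satisfies $\chi_2$, at a distance in $I$, and $\chi_1$ holds
in between. Or $\chi_1$ holds at all later events of the segment, and
$t\in\f{In}_j$.
\end{itemize}

\parag{Profiles and their types.}
A \emph{profile} consists of an entry configuration, an exit configuration and,
for each $\chi\in\Us$, data $\f{all}$, $\f{Out}$, $\f{more}$ and $\f{In}$ of
the shapes described above. A history $h$ has a profile $\pi_j(h)$ for each
$j\ge0$.

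Given any segment and any profile $p$, we can evaluate all subformulas on the
segment, bottom up, by using rule \textsf{E} with the sets $\f{In}$ of $p$. The
segment \emph{fits} $p$ if this evaluation yields the data $\f{all}$ and
$\f{Out}$ of $p$, and the segment has the entry and exit configurations of $p$.
Clearly segment $j$ of $h$ fits $\pi_j(h)$.

The \emph{points} of a profile are the elements of its sets $\f{Out}$, the end
points of the components of its sets $\f{In}$, and the numbers
$\lceil v\rceil-v$ for its finite clock values $v$. The last are the fractional
parts of the times of the last resets. There are polynomially many points, all
in $[0,1]$, and we list them in a fixed order. The rest of the profile takes
polynomially many bits: the locations, the bits $\f{all}$ and $\f{more}$, the
values $\lceil v\rceil$, and the shapes of the sets. The \emph{type} of a
finite sequence of profiles consists of these bits and of the order, with
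equalities, among $0$, $1$ and all the points of the sequence. Single profiles
have exponentially many types. Sequences of at most $c+1$ profiles have doubly
exponentially many.

A \emph{warp} is an increasing bijection $g$ of $[0,1]$. It acts on segments
and profiles by moving their offsets and points. When extended to $\mathbb R$
by $g(t+1)=g(t)+1$, it preserves every comparison of a time difference with an
integer. Therefore warps preserve regions, traces, fitting, and the relations
\eqref{eq:more} and \eqref{eq:in}. By linear interpolation, two sequences of
profiles have the same type if and only if a warp maps one to the other.

For a word $\gamma$ of event letters, let $S(\gamma)$ be the set of types of
the profiles fitted by some segment with trace $\gamma$. Applying a warp, we
see that \emph{every} profile whose type is in $S(\gamma)$ is fitted by a
segment with trace $\gamma$.

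\begin{lemma}\label{lem:unit}
One can compute in doubly exponential time a complete deterministic automaton
$\A$ whose state after reading $\gamma$ is labelled by $S(\gamma)$.
\end{lemma}

\begin{proof}
Fix a type $\theta$. Choose a profile $p$ of this type whose points are
multiples of $1/M$, where $M$ is one more than the number of points. We
describe a non-deterministic timed automaton for the segments that fit $p$. It
has the clocks of $Y$, a clock $u$ for the offset, and a clock $z$ that is
reset at each event. It starts in the entry configuration of $p$, reading
$\infty$ as $c+1$. It simulates $\Plant$ and the resets, requires $u<1$, and
guesses which subformulas hold at each event. It must end in the exit location
of $p$.

The remaining conditions can be written in \LTL{} over the events of the
segment. The propositions are the letter, the resets, the guessed subformulas,
the test $z=0$, and the comparisons of $u$ with multiples of $1/M$. Boolean
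consistency of the guesses is immediate. Distances within a segment are less
than $1$, so the first alternative of rule \textsf{E} is the disjunction of
\begin{align*}
&(\chi_1\wedge z=0)\U(\chi_2\wedge z=0) &&\text{if }0\in I,\\
&\chi_1\U\big(z>0\wedge(\chi_1\wU\chi_2)\big) &&\text{if }(0,1)\subseteq I.
\end{align*}
The second alternative is $\neg\F\neg\chi_1\wedge u\in\f{In}$. The bit
$\f{all}$ is the value of $\wG\chi_1$ at the first event. The set $\f{Out}$ is
checked by a Boolean combination of formulas
$\chi_1\wU(\chi_2\wedge u\bowtie o)$, where $\bowtie$ is a comparison. For the
exit valuation $\nu'$, a clock $y$ that is reset must be reset for the last
time at offset $1-\nu'(y)$. For a clock that is not reset, $\nu'(y)$ must be
its entry value plus~$1$, truncated above $c$. The empty segment is tested
directly.

Altogether this is an \LTL{} formula of polynomial size. On finite words it has
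a non-deterministic automaton of exponential size~\cite{DV13}. Our timed
automaton thus has exponentially many locations and polynomially many clocks.
Its region automaton for the unit $1/M$ has exponential size~\cite{AD94}. We
label each transition by the corresponding event letter, which is possible
because these regions refine those of $Y$. The result accepts exactly the words
$\gamma$ with $\theta\in S(\gamma)$. We determinise it, and let $\A$ be the
product over the exponentially many types $\theta$.\qed
\end{proof}

\parag{Gluing segments.}
A sequence of profiles is \emph{coherent} if each exit configuration equals the
next entry configuration, and \eqref{eq:more} and \eqref{eq:in} hold for all
$\chi\in\Us$ whenever the profiles $j,j+1$, respectively $j,\dots,j+c$, are in
the sequence. A profile is \emph{initial} if its entry configuration is the
initial one and
\[
\f{Out}(\chi_0)\ne\emptyset\ \vee\
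\big(\f{all}(\chi_0)\wedge\f{more}(\chi_0)\big).
\]
For $\pi_0(h)$, this condition says that $h$ has a first event and that $\phi$
fails there. A profile is \emph{final} if its exit location is accepting and
all its bits $\f{more}$ are false.

Let $\gamma=\gamma_0\tick\cdots\tick\gamma_T$ end with an event letter, and let
$\gamma_j$ be the empty word $\epsilon$ for $j>T$. A \emph{certificate} for
$\gamma$ is a coherent sequence $p_0\cdots p_{T+c}$ such that $p_0$ is initial,
$p_{T+c}$ is final, and each $p_j$ has its type in $S(\gamma_j)$.

\begin{lemma}\label{lem:glue}
If $\gamma$ is the trace of a bad history $h$, then
$\pi_0(h)\cdots\pi_{T+c}(h)$ is a certificate for $\gamma$. If $\gamma$ has a
certificate, then it is the trace of a bad history.
\end{lemma}

\begin{proof}
The first claim follows from the definitions, \eqref{eq:more} and
\eqref{eq:in}. For the second, choose for each $j$ a segment with trace
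$\gamma_j$ that fits $p_j$. Their configurations match, so together they form a
history $h$ with trace $\gamma$.

We show by induction on subformulas that the evaluations within the segments
agree with the truth values in $h$. Only the case $\chi=\chi_1\U_I\chi_2$ needs
an argument. By the induction hypothesis and fitting, the data $\f{all}$ and
$\f{Out}$ of each $p_j$ are those of $h$. The bit $\f{more}$ of $p_{T+c}$ is
false, as it is in $h$. By \eqref{eq:more}, all the bits $\f{more}$ are those
of $h$. By \eqref{eq:in}, so are the sets $\f{In}$ for $j\le T$. All events lie
in these segments, so rule \textsf{E} evaluates $\chi$ correctly.

It follows that $p_0=\pi_0(h)$, so $h$ violates $\phi$. Since $p_{T+c}$ is
final, $\Plant$ accepts $h$.\qed
\end{proof}

We check certificates by a non-deterministic automaton $\B$ that reads types of
single profiles. Its states are the types of sequences of at most $c$ profiles,
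and it starts from the empty sequence. Suppose that $w$ has length at most $c$,
that $wp$ is coherent, and that $p$ is initial if $w$ is empty. Then $\B$ can
read the type of $p$ and move from the type of $w$ to the type of the last
$\min(c,|w|+1)$ profiles of $wp$. A state is accepting if its last profile is
final. We can build $\B$ in doubly exponential time, by testing one rational
representative of each type of sequence of length at most $c+1$.

A coherent sequence that starts with an initial profile gives a run of $\B$.
Conversely, every run comes from such a sequence. Indeed, suppose that the
sequence built so far ends with a window $w$ whose type is the current state,
and that the next transition comes from $w'p'$. Some warp $g$ maps $w'$ to $w$,
and we append $g(p')$. The longer sequence is coherent, since each constraint
involves at most $c+1$ consecutive profiles.

\parag{The automaton $\Nd$.}
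Let $L=c\cdot\depth(\chi_0)=c\,(\depth(\phi)+1)$. For a set $F$ of states of
$\B$ and a set $S$ of types, let $\mathrm{post}(F,S)$ be the set of states
reached from $F$ by reading one type of $S$. A state of $\Nd$ consists of
\begin{itemize}
\item a set $F$ of at most $2^{|\Us|}$ states of $\B$;
\item a queue of at most $L$ sets of types of single profiles;
\item a state of $\A$.
\end{itemize}
Initially $F$ contains just the initial state of $\B$, the queue is empty, and
$\A$ is in its initial state. An event letter updates the state of $\A$. On
$\tick$, the label of this state is appended to the queue and $\A$ is
restarted. If the queue now has $L+1$ entries, its oldest entry $S$ is removed,
and $F$ is replaced by \emph{any} subset of $\mathrm{post}(F,S)$ with at most
$2^{|\Us|}$ elements.

A state is accepting if $\B$ can go from $F$ to an accepting state by reading
one type from each entry of the queue in order, then one from the label of the
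state of $\A$, and then $c$ types from $S(\epsilon)$.

Each of the three components takes exponentially many bits. So $\Nd$ can be
built in doubly exponential time. It is complete, since $F$ may become empty.
Suppose that it accepts a word $\gamma$ that ends with an event letter. Tracing
back through the sets $F$, we find an accepting run of $\B$ on types
$\theta_j\in S(\gamma_j)$, for $0\le j\le T+c$. So $\gamma$ has a certificate,
and Lemma~\ref{lem:glue} gives property~(1).

\parag{Resolving the choices.}
It remains to see that $2^{|\Us|}$ states are enough when the time stamps are
known. For $T\ge L$, let $j_0=\max(0,T-L-c+1)$, and let $w_T(h)$ be the type of
$\pi_{j_0}(h)\cdots\pi_{T-L}(h)$.

\begin{lemma}\label{lem:local}
From segments $j_0,\dots,T$ one can compute a set $G_T$ of at most $2^{|\Us|}$
types that contains $w_T(h)$ for every history $h$ with these segments.
\end{lemma}

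\begin{proof}
For each $\chi\in\Us$, guess the single bit $\f{more}_{T-(k-1)c}(\chi)$, where
$k=\depth(\chi)$. We show by induction on $k$ that the guesses determine the
data and the truth values of $\chi$ on segments $j_0,\dots,T-kc$.

The arguments of $\chi$ are Boolean combinations of letters and of until
formulas of smaller depth. So their truth values are known up to segment
$T-(k-1)c$. This gives $\f{all}_j$ and $\f{Out}_j$ up to that segment. The
guessed bit and \eqref{eq:more} give $\f{more}_j$ on the same range. Then
\eqref{eq:in} gives $\f{In}_j$ for $j\le T-kc$, and rule \textsf{E} gives the
truth values of $\chi$ there.

Since $kc\le L$, each of the $2^{|\Us|}$ guesses yields a sequence of profiles
for $j_0,\dots,T-L$. Let $G_T$ be the set of their types. The guess that is
correct for $h$ yields $w_T(h)$.\qed
\end{proof}

We define $\rho(h)$ as follows. On the $\tick$ that closes a segment $T\ge L$,
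the entry removed from the queue is $S(\gamma_{T-L})$, and we choose
\[ F:=\mathrm{post}\big(F,S(\gamma_{T-L})\big)\cap G_T. \]
This choice depends only on $F$, the queue and the last $L+c$ completed
segments, which later events do not change. When a new event arrives, the
segments needed for the new symbols $\tick$ start less than
$L+c=(\depth(\phi)+2)c$ time units before the previous event. This gives
property~(3).

Finally, let $h$ be bad. By Lemma~\ref{lem:glue}, its profiles give an
accepting run of $\B$, whose state after $\pi_{T-L}(h)$ is $w_T(h)$. By
Lemma~\ref{lem:local} and induction on $T$, this state belongs to $F$ after the
$\tick$ that closes segment $T$. The rest of this run of $\B$ shows that the
last state of $\rho(h)$ is accepting. If no entry has left the queue yet, the
whole run shows it. This gives property~(2).\qed

\end{document}
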